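\documentclass[pre,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Catalyzed annealing of Wishart planted problems:\\
A pairwise nonstoquastic path with a provable exponential gap enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a quantum annealing path for Ising problems that encode $M$
homogeneous linear equations on $N$ spins, such as the Wishart planted
ensemble. The driver consists of transverse fields read off from the
equations and a copy of the problem couplers acting along the $y$ axis. It
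is pairwise and nonstoquastic, and the ground state is known exactly along
the whole path. Our gap estimates refer to the spin-flip symmetric sector
and hold with high probability. For the Wishart planted ensemble with
$N-\sqrt{2N}+1\le M=O(N)$, we prove that the minimum gap is inverse
polynomial, so the annealer finds the planted state in polynomial time. When
$K=N-M$ lies between $\sqrt N\log N$ and $N/\log^2N$, the logarithm of the
inverse gap is $K^2/N$ up to a factor $O(\log^2N)$. At any fixed ratio $M/N$,
making all off-diagonal elements of the path nonpositive makes the gap
exponentially small. For a variant of the ensemble whose equations carry two
suitably chosen constant weights, the separation is much broader. Our path has
gap $\Omega(1/N)$, while every annealing path with local, termwise stoquastic,
off-diagonal drivers of comparable strength on all spins has an exponentially
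small gap, even if the drivers are chosen with knowledge of the solution.
These are separations of adiabatic gaps, not speedups over the best
classical algorithms.
\end{abstract}

\maketitle

\section{Introduction}

Quantum annealing~\cite{kadowaki,farhi01} seeks the ground state of a
classical Ising Hamiltonian by slowly removing a noncommuting driver. Its
best-known obstacle is a first-order quantum phase transition, at which the
spectral gap closes exponentially in the system size~\cite{jorg}. The usual
driver, a transverse field, is \emph{stoquastic}~\cite{bravyi}: its
off-diagonal elements are nonpositive. Whether drivers without this
restriction can avoid such transitions is a long-standing question, and it
bears directly on which couplers are worth building.

The evidence is mixed. Farhi, Goldstone, and Gutmann~\cite{farhi02} showed
that an extra term, now called a catalyst, can rescue a
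permutation-symmetric problem. Seki and Nishimori~\cite{seki12} and
Nishimori and Takada~\cite{takada} found that antiferromagnetic $XX$
couplings remove the first-order transition of $p$-spin ferromagnets.
Albash~\cite{albash} constructed a pairwise infinite-range model with a
similar advantage. More recent work tailors $XX$ catalysts to the instance at
hand~\cite{choi,feinstein}. For disordered pairwise models the picture is less
encouraging. A replica analysis finds that the $XX$ catalyst fails on the
pairwise Hopfield model with extensively many patterns~\cite{seki15}, and
simulations of small spin glasses find a benefit only on a minority of
instances~\cite{hormozi}. Crosson \emph{et al.}~\cite{crosson} give analytical
and numerical evidence that a nonstoquastic path is typically improved by
\emph{de-signing} it, that is, by making its off-diagonal elements negative.

Hamze \emph{et al.}~\cite{hamze} proposed the Wishart planted ensemble (WPE)
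partly as a test case for this question. A WPE instance penalizes the
violation of $M$ random linear equations that are satisfied by a planted
configuration of $N$ spins. It is pairwise and frustrated, and it can display
a first-order thermal transition. Its authors suggested that nonstoquastic
drivers might give it a ``limited'' exponential speedup, that is, one over
other forms of annealing.

In this paper we show that the planting procedure itself suggests a suitable
catalyst. The WPE energy is a sum of squares of linear forms in the Pauli
operators $Z_i$. Replacing $Z_i$ by $Z_i-i\gamma Y_i$, and squares by
Hermitian squares, gives a pairwise Hamiltonian whose ground states are
product states. As $\gamma$ decreases from $1$ to $0$, the spins in these
states turn continuously from the $x$ axis to the planted configuration.

We prove three things about this path. First, its gap is inverse polynomial
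for $M\ge N$, and remains so when about $\sqrt{2N}$ equations are removed.
For a larger deficit $K=N-M$, up to $N/\log^2N$, we determine the gap exponent
up to logarithmic factors. Second, on the same instances the de-signed path has
an exponentially small gap. Third, if the equations are given two suitable
weights, then our path keeps its polynomial gap while an entire class of
stoquastic paths fails. The class consists of local off-diagonal drivers whose
strength is spread over the spins, with arbitrary dependence on the instance.
To our knowledge, no exponential separation from such a class has been proved
before for a random pairwise model.

Several ingredients have precedents. Product ground states at a factorizing
field go back to Kurmann, Thomas, and M\"uller~\cite{kurmann}. The uniform
ferromagnetic case of our path is the supersymmetric Lipkin--Meshkov--Glick
model used by Unanyan and Fleischhauer~\cite{unanyan}, and the deformation is
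an instance of Witten's conjugation~\cite{wouters}. Benjamin, Zhao, and
Fitzsimons~\cite{benjamin} used the same nonorthogonal encoding of bits in a
measurement-driven satisfiability solver, whose gap was studied in
Ref.~\cite{schreiber}. Quantum algorithms based on algebraic certificates
appear in Refs.~\cite{chengao,ding}. What we add is that for linear equations
the construction is a pairwise annealer, together with the gap estimates and
the separations.

Our claims have two limits. The instances that the annealer solves in
polynomial time can also be solved classically by linear algebra. Moreover,
we do not determine the gap of the plain transverse-field annealer on the
equal-weight WPE with $M$ near or above $N$. The separation that covers that
annealer uses the two-weight ensemble.

In Sec.~\ref{sec:model} we define the path, find its ground state, and state
the results. Section~\ref{sec:spectral} proves the lower bounds on its gap,
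and Sec.~\ref{sec:stoq} treats stoquastic drivers. We discuss open questions
in Sec.~\ref{sec:disc}. Three probabilistic calculations are collected in the
Appendix.

\section{The catalyzed Wishart planted ensemble}
\label{sec:model}

\subsection{Annealing procedure}

Let $t\in\{\pm1\}^N$, and let $W$ be a real $N\times M$ matrix with columns
$w^\mu$ such that the only spin configurations solving $W^Ts=0$ are $s=\pm t$.
With $G=WW^T/N$, the problem Hamiltonian is
\begin{equation}
H_P=\frac12\sum_{i,j}G_{ij}Z_iZ_j,\qquad H_P(s)=\frac{\|W^Ts\|^2}{2N}.
\end{equation}
In the WPE~\cite{hamze},
\begin{equation}
W=\sqrt{\frac{N}{N-1}}\Big(I-\frac{tt^T}{N}\Big)W_0,
\label{eq:wpe}
\end{equation}
where $W_0$ has independent standard normal entries. The solutions are then
almost surely $\pm t$ for every $M\ge1$.

We study the path
\begin{equation}
H(\gamma)=H_P+\gamma^2\sum_{i<j}G_{ij}Y_iY_j-\gamma\sum_iG_{ii}X_i
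+\frac{\gamma^2}{2}\tr G,\qquad 0\le\gamma\le1.
\label{eq:path}
\end{equation}
It is built from $W$ without knowledge of $t$. The transverse fields are the
diagonal entries of $G$, which play no role in the classical problem. The
term $G_{ij}Y_iY_j$ has matrix elements of both signs in the $Z$ basis.

The path commutes with the global flip $\prod_iX_i$. We call a state
\emph{even} if this flip fixes it. Throughout, the \emph{gap} of a
flip-symmetric Hamiltonian is the difference of its two lowest eigenvalues on
even states. Let $\Delta(\gamma)$ be the gap of $H(\gamma)$, and set
\[
\gamma_0=\sqrt{1-N^{-2}},\qquad
\Delta_*=\min_{0\le\gamma\le\gamma_0}\Delta(\gamma).
\]
The annealer prepares $\ket{+}^{\otimes N}$, where $X\ket{\pm}=\pm\ket{\pm}$.
It then lowers $\gamma$ linearly from $\gamma_0$ to $0$ in time $T$ and
measures all $Z_i$.

``With high probability'' (w.h.p.) means with probability tending to one as
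$N\to\infty$. The positive constants $C$ and $c$ may change from line to line.
In the WPE the nonzero eigenvalues of $(N-1)G$ are the squared singular values
of an $(N-1)\times M$ Gaussian matrix. Let $g$ be the smallest nonzero
eigenvalue of $G$. Standard estimates~\cite{davidson,edelman} give, w.h.p.\ for
$M=O(N)$,
\begin{equation}
\|G\|\le(1+\sqrt{M/N})^2+o(1),\qquad g\ge N^{-3},\qquad
g=(\sqrt\alpha-1)^2+o(1)\ \text{ if } M/N\to\alpha>1.
\label{eq:rmt}
\end{equation}
The middle bound follows by passing to a square submatrix, since an
$r\times r$ Gaussian matrix has a singular value below $\epsilon$ with
probability at most $C\epsilon\sqrt r$.

\subsection{Exact ground state}

Put $\sigma=Z-i\gamma Y$ and $m=\sqrt{1-\gamma^2}$. Then
\begin{equation}
\sigma\ket+=(1-\gamma)\ket-,\qquad \sigma\ket-=(1+\gamma)\ket+,\qquad
\sigma^2=m^2.
\label{eq:sigma}
\end{equation}
We have $\sigma^\dagger\sigma=1+\gamma^2-2\gamma X$, and
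$\sigma_i^\dagger\sigma_j+\sigma_j^\dagger\sigma_i=2(Z_iZ_j+\gamma^2Y_iY_j)$
for $i\ne j$. Hence
\begin{equation}
H(\gamma)=\frac12\sum_{i,j}G_{ij}\sigma_i^\dagger\sigma_j
=\frac1{2N}\sum_\mu O_\mu^\dagger O_\mu,\qquad O_\mu=\sum_iw_i^\mu\sigma_i.
\label{eq:squares}
\end{equation}
The eigenvectors of $\sigma$, with eigenvalues $\pm m$, are
\[
\phi_{\pm1}=\sqrt{\tfrac{1+\gamma}2}\,\ket+\pm\sqrt{\tfrac{1-\gamma}2}\,\ket- .
\]
For $\gamma<1$ the products $\Phi_s=\bigotimes_i\phi_{s_i}$ form a
nonorthogonal basis, and $O_\mu\Phi_s=m(w^\mu\cdot s)\Phi_s$. Thus
$H(\gamma)\succeq0$, and its kernel is spanned by $\Phi_t$ and $\Phi_{-t}$.
The unique even ground state is
\begin{equation}
\Psi(\gamma)=\frac{\Phi_t+\Phi_{-t}}{\sqrt{2+2\gamma^N}}.
\end{equation}
It interpolates between $\Psi(1)=\ket+^{\otimes N}$ and
$\Psi(0)=(\ket t+\ket{-t})/\sqrt2$. The magnetization of $\Phi_t$ along $t$ is
$m$, so the order parameter has no jump. This does not by itself imply a large
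gap, as part (d) below shows.

\subsection{Computational properties}

\begin{theorem}
\label{thm:gap}
Let $W$ be drawn from the WPE with $1\le M=O(N)$, and let $K=N-M$. The
following hold w.h.p., with absolute constants $C$ and $c$.
\begin{itemize}
\item[(a)] If $M/N\to\alpha>1$, then $\Delta_*\ge(\sqrt\alpha-1)^2/N$.
\item[(b)] If $K\le\sqrt{2N}-1$, then $\Delta_*\ge N^{-C}$.
\item[(c)] If $\sqrt N\le K\le N/\log^2N$, then
$\Delta_*\ge\exp(-CK^2\log^2N/N)$.
\item[(d)] If $K/\sqrt N\to\infty$, then $\Delta_*\le N^C\exp(-cK^2/N)$.
\end{itemize}
For any $0<\Delta\le\min(1,\Delta_*)$, the annealer with $T=N^3/\Delta^3$
returns $\pm t$ with probability $1-O(1/N)$.
\end{theorem}

The last statement is a standard consequence of the gap. The squared overlap
of the initial state with $\Psi(\gamma_0)$ is at least
$[(1+\gamma_0)/2]^N\ge1-1/(2N)$. The adiabatic theorem of Ref.~\cite{jansen}
bounds the amplitude that leaves a nondegenerate ground state by
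$CT^{-1}\max_\gamma[(\|H'\|+\|H''\|)/\Delta^2+\|H'\|^2/\Delta^3]$. Both
derivatives of Eq.~(\ref{eq:path}) have norm $O(N\|G\|)=O(N)$, so this
amplitude is $O(1/N)$. We have not optimized $T$.

The scale $K\approx\sqrt N$ is natural. For $K\ge1$ the task is to find a
$\pm1$ vector planted in a random $K$-dimensional subspace. Up to logarithms,
$\sqrt N$ is where spectral methods stop working and low-degree lower bounds
begin~\cite{maowein}. Lattice reduction goes further, but needs exponentially
precise input~\cite{zadik}.

We now define the competing drivers. Call $D=-\sum_\nu D_\nu$ a
\emph{$k$-local stoquastic driver} if it commutes with the global flip and each
$D_\nu$ is a symmetric matrix on at most $k$ spins, with nonnegative entries
and zero diagonal in the $Z$ basis. The \emph{load} $\lambda_i$ is the sum of
$\|D_\nu\|$ over the terms acting on spin $i$. The driver is
\emph{$L$-balanced} if no load exceeds $L$ times the average load. For
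suitable $k$ and $L$ this class contains the transverse field, uniform
ferromagnetic $XX$ catalysts, and terms whose amplitudes depend on other spins.

The \emph{two-weight WPE} with parameter $a>0$ has $W=[\,W_1,\ aW_2\,]$. Here
$W_1$ and $W_2$ are independent WPE matrices with the same $t$, having
$\lceil aN\rceil$ and $2N$ columns. Thus $G=G_1+a^2G_2$.

\begin{theorem}
\label{thm:stoq}
For all $k,L\ge1$ and every sufficiently small fixed $a>0$, there is $c>0$
such that the following hold w.h.p.\ for the two-weight WPE.
\begin{itemize}
\item[(a)] The path (\ref{eq:path}) has $\Delta(\gamma)\ge a^2/(3N)$ for all
$\gamma\in[0,1]$.
\item[(b)] Let $A(\tau)H_P+D(\tau)$, $0\le\tau\le1$, be any continuous path
with $A(\tau)\ge0$ and $L$-balanced $k$-local stoquastic drivers $D(\tau)$.
Suppose it starts with ground state $\ket+^{\otimes N}$ and ends at $H_P$.
Then at some $\tau$ its gap is at most $\|D(\tau)\|e^{-cN}$. The path may
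depend arbitrarily on $W$ and $t$.
\end{itemize}
\end{theorem}

On the equal-weight ensemble we compare with the de-signed
path~\cite{crosson}, in which each off-diagonal element $h$ of $H(\gamma)$ is
replaced by $-|h|$. Up to a constant it is
\begin{equation}
H^\#(\gamma)=H_P-\gamma^2\sum_{i<j}|G_{ij}|X_iX_j-\gamma\sum_iG_{ii}X_i.
\label{eq:designed}
\end{equation}

\begin{theorem}
\label{thm:design}
For the WPE with $M/N\to\alpha\in(0,\infty)$ there is $c>0$ such that, w.h.p.,
the gap of $H^\#(\gamma)$ is at most $e^{-cN}$ for some $\gamma\in[0,\gamma_0]$.
\end{theorem}

\section{Spectral properties}
\label{sec:spectral}

Conjugation by $X_i$ changes the sign of $\sigma_i$ and preserves the even
sector. In this section we may therefore take $t=(1,\dots,1)$.

\subsection{Comparison with a ferromagnet}

Our reference system is
\begin{equation}
F=\sum_{i<j}(\sigma_i-\sigma_j)^\dagger(\sigma_i-\sigma_j)
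=N\sum_{i,j}\Big(I-\frac{tt^T}N\Big)_{ij}\sigma_i^\dagger\sigma_j.
\end{equation}

\begin{lemma}
\label{lem:ferro}
For $N\ge3$ and $0\le\gamma\le1$, the even kernel of $F$ is spanned by
$\Psi(\gamma)$. Every nonzero eigenvalue of $F$ is at least
$4[1+\gamma^2+(N-2)(1-\gamma)^2]\ge4$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:sigma}),
$(\sigma_i-\sigma_j)^\dagger(\sigma_i-\sigma_j)=4(1+\gamma^2)\Pi_{ij}$, where
$\Pi_{ij}$ projects onto the span of
\[
\frac{\ket{+-}-\ket{-+}}{\sqrt2}\quad\text{and}\quad
\sqrt p\,\ket{++}-\sqrt{1-p}\,\ket{--},\qquad
p=\frac{(1-\gamma)^2}{2(1+\gamma^2)}\le\frac12.
\]
For $\gamma<1$ the kernel of $F$ is read off in the basis $\Phi_s$. For
$\gamma=1$ it consists of symmetric states with at most one spin in $\ket-$.
This proves the first claim.

For the gap we reduce to three spins, following Knabe~\cite{knabe} and
Caputo~\cite{caputo}. The operator $S_{123}=\Pi_{12}+\Pi_{13}+\Pi_{23}$
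commutes with permutations and with the flip. Let $j$ count the spins in
$\ket-$. The symmetric blocks $j\in\{0,2\}$ and $j\in\{1,3\}$ are
two-dimensional, and each contains a zero mode. Their traces are $3p+(1-p)$ and
$p+3(1-p)$. On the nonsymmetric states with $j=1$ and $j=2$, the three singlet
projectors sum to $3/2$, and $S_{123}$ equals $3/2+p$ and $5/2-p$,
respectively. The smallest nonzero eigenvalue is therefore $1+2p$, so
$S_{123}^2-S_{123}\succeq2pS_{123}$.

Let $S=\sum_{i<j}\Pi_{ij}$. Products of projectors on disjoint pairs are
positive semidefinite, and two distinct overlapping pairs determine one triple.
Hence
\[
S^2-S\succeq\sum_{i<j<l}(S_{ijl}^2-S_{ijl})\succeq2p(N-2)S.
\]
Every nonzero eigenvalue of $S$ is thus at least $1+2p(N-2)$, and
$F=4(1+\gamma^2)S$.
\end{proof}

Since $H(\gamma)\Psi(\gamma)=0$, Lemma~\ref{lem:ferro} gives the principle that
we use throughout:
\begin{equation}
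H(\gamma)\succeq\epsilon F\quad\Longrightarrow\quad\Delta(\gamma)\ge4\epsilon.
\label{eq:compare}
\end{equation}
The map $G\mapsto\sum G_{ij}\sigma_i^\dagger\sigma_j$ preserves the
semidefinite order. If $\ker G$ is spanned by $t$, then
$G\succeq g(I-tt^T/N)$, so $H\succeq gF/(2N)$ and
\begin{equation}
\Delta(\gamma)\ge 2g/N\qquad(0\le\gamma\le1).
\label{eq:2g}
\end{equation}
This holds however frustrated the couplers are. Together with
Eq.~(\ref{eq:rmt}) it proves Theorem~\ref{thm:gap}(a), and also
Theorem~\ref{thm:gap}(b) for $K\le1$. In the two-weight ensemble
$G\succeq a^2G_2$, and $2(\sqrt2-1)^2>1/3$. This proves
Theorem~\ref{thm:stoq}(a).

\subsection{Fewer equations than variables}
\label{sec:fewer}

When $K\ge2$, the matrix $G$ has zero modes other than $t$, and the linear
equations alone do not determine the solution. The annealer can nevertheless
exploit the constraints $s_i^2=1$. For $\gamma<1$ the operators
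\[
z_i=\sigma_i/m
\]
commute, square to one, and have norm at most $2/m$. Any polynomial identity on
$\{\pm1\}^N$ therefore remains true when $s_i$ is replaced by $z_i$. This gives
a bound for arbitrary, nonrandom $W$ in terms of Nullstellensatz certificates.

\begin{proposition}
\label{prop:ns}
Suppose that for every $i<j$ there is an identity
$t_is_i-t_js_j=\sum_\mu q_\mu(s)\,(w^\mu\cdot s)$ on $\{\pm1\}^N$. Suppose the
polynomials $q_\mu$ have degree at most $d$, and the absolute values of all
their coefficients sum to at most $B$. Then
$\Delta(\gamma)\ge4(m/2)^{2d}/(N^3B^2)$ for $\gamma<1$.
\end{proposition}

\begin{proof}
In our gauge, substitution gives
$\|(\sigma_i-\sigma_j)\psi\|\le B(2/m)^d\max_\mu\|O_\mu\psi\|$. Also
$\|O_\mu\psi\|^2\le2N\bra\psi H\ket\psi$. Summing over pairs gives
$F\preceq N^3B^2(2/m)^{2d}H$, and Eq.~(\ref{eq:compare}) applies.
\end{proof}

The certificate appears only in the analysis. The Hamiltonian stays pairwise
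whatever $d$ is. For the WPE it is convenient to run the same argument directly
on operators, using the following lemma.

Let $n=K-1$ and $d\ge2$. Consider triples $f=(f_2,f_1,f_0)$ of symmetric
tensors over $\R^n$ of orders $d$, $d-1$, and $d-2$, with the Euclidean norm.
For $\xi\in\R^n$ define the tensor of order $d-2$
\begin{equation}
R(\xi)f=(\xi\xi^T-I)\cdot f_2+\xi\cdot f_1+f_0,
\end{equation}
where a dot denotes contraction.

\begin{lemma}
\label{lem:tensor}
Let $\xi_1,\dots,\xi_N$ be independent standard normal vectors in $\R^n$,
$n\ge1$. Suppose that either (i) $K(K+1)/2\le N$ and $d=2$, or (ii)
$\sqrt N\le K\le N/\log^2N$ and $d=\lceil C_1K^2\log N/N\rceil$, with $C_1$ a
large absolute constant. Then w.h.p.
\[
\sum_i\|R(\xi_i)f\|^2\ge N^{-9}\|f\|^2\quad\text{for all }f.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tensor}. The inequality extends to complex
$f$ by separating real and imaginary parts.

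\begin{proof}[Proof of Theorem~\ref{thm:gap}(b) and (c) for $K\ge2$]
The columns of $W$ span a uniformly random $M$-dimensional subspace of
$t^\perp$. We may therefore couple $W$ with an $N\times n$ standard Gaussian
matrix $\Xi$, with rows $\xi_i$, so that $\ker W^T$ is the column space of
$V=[\,t,\ \Xi\,]$. Since $K=o(N)$, w.h.p.\ $\|V^TV/N-I\|=o(1)$. Let
$V^+=(V^TV)^{-1}V^T$ and $P=I-VV^+$. Then $G\succeq gP$.

Fix $\gamma\le\gamma_0$, so that $m\ge1/N$. Define operators $u$,
$v=(v_1,\dots,v_n)$, and $e=(e_1,\dots,e_N)$ by $(u,v)=V^+z$ and $e=Pz$. They
all commute, have norm at most $N^C$, and satisfy
\begin{equation}
z_i=u+\xi_i\cdot v+e_i.
\label{eq:split}
\end{equation}
Let $\psi$ be any vector and put $\epsilon^2=\bra\psi H\ket\psi$. By
Eqs.~(\ref{eq:rmt}) and (\ref{eq:squares}),
$\sum_i\|e_i\psi\|^2\le2\epsilon^2/(gm^2)\le N^C\epsilon^2$. Because $z_i^2=1$,
\begin{equation}
Q_i:=(u+\xi_i\cdot v)^2-1=(e_i-2z_i)e_i,\qquad\text{so}\qquad
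\|Q_i\psi\|\le N^C\epsilon.
\label{eq:Q}
\end{equation}
Let $\omega_j$ be the largest value of $\|v_{b_1}\cdots v_{b_j}\psi\|$ over all
choices of indices. We first bound $\omega_d$ and then descend to $\omega_1$.

For a unit vector $\varphi$, form the symmetric tensors
\[
f_2=\bra\varphi v^{\otimes d}\ket\psi,\qquad
f_1=\bra\varphi 2u\,v^{\otimes(d-1)}\ket\psi,\qquad
f_0=\bra\varphi(u^2+v\cdot v-1)\,v^{\otimes(d-2)}\ket\psi.
\]
Expanding $Q_i$ shows that
$R(\xi_i)f=\bra\varphi v^{\otimes(d-2)}Q_i\ket\psi$. By Eq.~(\ref{eq:Q}) this
tensor has norm at most $N^{Cd}\epsilon$. Lemma~\ref{lem:tensor} then bounds
$\|f_2\|$. Since $\varphi$ was arbitrary, $\omega_d\le N^{Cd}\epsilon$.

Next, $Q_i-(\xi_i\cdot v)^2$ is the $i$th component of $V(u^2-1,\,2uv)$.
Applying $V^+$ expresses $u^2-1$ and each $uv_b$ as linear combinations of the
$Q_i$ and of quadratic monomials in $v$, with coefficients at most $N^C$.
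Insert these expressions into
\[
v_b=u\,(uv_b)-v_b\,(u^2-1),
\]
and multiply by $j-1$ further components of $v$. This gives
$\omega_j\le N^C\omega_{j+1}+N^{Cj}\epsilon$ for $j\ge1$. Iteration yields
$\omega_1\le N^{Cd}\epsilon$.

Finally, Eq.~(\ref{eq:split}) gives
$z_i-z_j=(\xi_i-\xi_j)\cdot v+e_i-e_j$. Hence
$\bra\psi F\ket\psi\le N^{Cd}\epsilon^2$ for every $\psi$, and
Eq.~(\ref{eq:compare}) gives $\Delta_*\ge N^{-Cd}$. The two values of $d$ in
Lemma~\ref{lem:tensor} give (b) and (c).
\end{proof}

The upper bound in Theorem~\ref{thm:gap}(d) is proved in
Appendix~\ref{app:upper}.

\section{Hardness for stoquastic drivers}
\label{sec:stoq}

Let $r(s)$ be the Hamming distance from $s$ to the nearer of $\pm t$. A ground
state that moves gradually toward $\pm t$ has to cross every shell
$\delta_1N\le r\le\delta_2N$. We show that for stoquastic drivers one such
shell is never energetically favorable. A weak driver prefers the planted state
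to the shell, and a stronger one prefers a correlated paramagnet.

\subsection{Barriers and small gaps}

The following is a standard Agmon-type argument.

\begin{lemma}
\label{lem:barrier}
Fix $k$, $b>0$, and $0<\delta_1<\delta_2<1/4$. Let $H_\tau=U_\tau+D_\tau$ be a
continuous path of real symmetric, flip-symmetric matrices. Assume that
$U_\tau$ is diagonal, and that $D_\tau$ has nonpositive entries and flips at
most $k$ spins. Let $E_\tau$ be the even ground-state energy. Suppose that:
\begin{itemize}
\item[(i)] The even ground state gives probability at most $1/2$ to
$\{r\le\delta_2N\}$ at $\tau=0$, and is supported on $\pm t$ at $\tau=1$.
\item[(ii)] Every unit vector supported on $\{\delta_1N\le r\le\delta_2N\}$ has
energy at least $E_\tau+B_\tau$, where $B_\tau>0$ and $B_\tau\ge b\|D_\tau\|$.
\end{itemize}
Then for large $N$ the gap at some $\tau$ is at most $\|D_\tau\|e^{-cN}$, with
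$c=c(k,b,\delta_2-\delta_1)$.
\end{lemma}

\begin{proof}
We may assume that the gap never vanishes. The even ground state $\psi$ is then
continuous in $\tau$. It can be taken nonnegative, since replacing its entries
by their absolute values does not raise the energy. Dropping the subscript
$\tau$, we have for any real function $f$ of the spins
\begin{equation}
\bra{f\psi}(H-E)\ket{f\psi}
=\frac12\sum_{s,s'}|D_{ss'}|\,\psi_s\psi_{s'}\,(f_s-f_{s'})^2.
\label{eq:ims}
\end{equation}
Let $\varrho=\max\{0,\min(r-\delta_1N,\delta_2N-r)\}$, and take
$f=e^{\theta\varrho}-1$ with $8\theta^2k^2=\min(b,1)$. If $D_{ss'}\neq0$, then
$|f_s-f_{s'}|\le2\theta k\,e^{\theta(\varrho_s+\varrho_{s'})/2}$. The vector
$f\psi$ is supported on the shell, so (ii) and Eq.~(\ref{eq:ims}) give
\[
B\|f\psi\|^2\le2\theta^2k^2\|D\|\,\|e^{\theta\varrho}\psi\|^2
\le\frac B2\big(\|f\psi\|^2+1\big).
\]
Thus $\|f\psi\|\le1$. With $\bar\delta=(\delta_1+\delta_2)/2$, it follows that
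$\{|r-\bar\delta N|\le k\}$ has exponentially small probability under $\psi$.

By (i) and continuity, at some $\tau$ the set $\{r\le\bar\delta N\}$ has
probability exactly $1/2$. Now let $f=1$ on this set and $f=-1$ elsewhere. Then
$f\psi$ is an even unit vector orthogonal to $\psi$. By Eq.~(\ref{eq:ims}), its
excess energy is at most $2\|D\|$ times the probability of
$\{|r-\bar\delta N|\le k\}$.
\end{proof}

\subsection{The planted well and the paramagnet}

In this subsection $W$ is drawn from the WPE with $M/N\to\alpha>0$.

\begin{lemma}
\label{lem:well}
Let $0<\eta<1$ and $0<\delta<1/4$, and suppose that
$-\delta\log\delta-(1-\delta)\log(1-\delta)<\eta^2\alpha/4$. Then w.h.p.\
$H_P(s)\ge2\alpha(1-\eta)(1-\delta)\,r(s)$ for all $s$ with $r(s)\le\delta N$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:wpe}), $H_P(s)$ is distributed as
$2r(N-r)\chi_M^2/[N(N-1)]$. The probability that $\chi_M^2<(1-\eta)\alpha N$ is
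at most $\exp[-\eta^2\alpha N/4+o(N)]$. A union bound over $s$ finishes the
proof.
\end{proof}

\begin{lemma}
\label{lem:para}
Fix $\beta>0$ with $\alpha\log(1+\beta)<1$, and set
\[
\varepsilon=\frac{\alpha\log(1+\beta)}{2\beta},\qquad
\rho=\beta^2\big[4(1+\alpha)\varepsilon+\alpha^2\big].
\]
W.h.p.\ there is an even unit vector in which
$\av{H_P}\le[\varepsilon+o(1)]N$ and $\sum_i\av{1-X_i}\le[\rho+o(1)]N$.
\end{lemma}

The state is the square root of a Gibbs distribution; see
Appendix~\ref{app:para}. For small $\alpha$ it can have far less problem energy
than $\ket+^{\otimes N}$ while remaining almost fully polarized along $x$.

\subsection{Balanced drivers}

\begin{proof}[Proof of Theorem~\ref{thm:stoq}(b)]
Fix $\tau$ and put $\Lambda=N^{-1}\sum_\nu\|D_\nu\|$. Then
$\|D\|\le\Lambda N$ and $\lambda_i\le kL\Lambda$. If $A=\Lambda=0$ the gap is
zero, so we assume $A+\Lambda>0$.

We first compare an arbitrary unit vector $\psi$ with a product state
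$\varphi=\bigotimes_i\varphi_i$. Let $p_i$ be the probability in $\psi$ that
spin $i$ is orthogonal to $\varphi_i$, and suppose $\sum_ip_i\le pN$. We claim
that
\begin{equation}
\big|\bra\psi D\ket\psi-\bra\varphi D\ket\varphi\big|
\le4\sqrt{kLp}\;\Lambda N.
\label{eq:local}
\end{equation}
Let $P_\nu$ project the spins of term $\nu$ onto their states in $\varphi$. The
operator $D'_\nu=D_\nu-\bra\varphi D_\nu\ket\varphi$ has norm at most
$2\|D_\nu\|$, and $P_\nu D'_\nu P_\nu=0$. Therefore
\[
|\bra\psi D'_\nu\ket\psi|\le4\|D_\nu\|\,\|(1-P_\nu)\psi\|
\le4\|D_\nu\|\Big(\sum_{i\in\nu}p_i\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the sum over $\nu$ is at most
$4(\Lambda N\sum_i\lambda_ip_i)^{1/2}$. This proves Eq.~(\ref{eq:local}).

Take $\delta_1=a^{9/8}$ and $\delta_2=2\delta_1$. For small $a$,
Lemma~\ref{lem:well} applies to $W_1$ with $\eta=1/4$ and $\delta=\delta_2$. It
gives $H_P\ge a\delta_1N$ on the shell, because $W_2$ only adds energy. The
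parts of the shell near $t$ and near $-t$ are not coupled by $D$. On each part
we use Eq.~(\ref{eq:local}) with $\varphi=\ket{\pm t}$, for which
$\bra\varphi D\ket\varphi=0$. Every unit vector on the shell thus has
\begin{equation}
\av{AH_P+D}\ge\big(Aa^{17/8}-\vartheta\Lambda\big)N,\qquad
\vartheta=4\sqrt{2kL}\,a^{9/16}.
\label{eq:shell}
\end{equation}

Next apply Lemma~\ref{lem:para} to $W_1$ with $\beta=a^{-3/4}$. The columns
$aW_2$ add at most $a^2\|G_2\|N/2\le3a^2N$ to the energy. For small $a$ we
obtain an even state with
\[
\av{H_P}\le a^{7/4}\log(1/a)\,N,\qquad
\sum_i\av{1-X_i}\le Ca^{1/4}\log(1/a)\,N.
\]
Stoquasticity enters here. The expectation of $D_\nu$ in $\ket+^{\otimes N}$ is
at least $2^{-k}$ times the sum of its entries, and hence at least
$2^{-k}\|D_\nu\|$. For small $a$, Eq.~(\ref{eq:local}) with
$\varphi=\ket+^{\otimes N}$ shows that our state has
$\av D\le-2^{-k-1}\Lambda N$. The state $(\ket t+\ket{-t})/\sqrt2$ has energy
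zero. The ground-state energy therefore satisfies
\[
E/N\le\min\big\{0,\ Aa^{7/4}\log(1/a)-2^{-k-1}\Lambda\big\}
\le2^{k+2}\vartheta Aa^{7/4}\log(1/a)-2\vartheta\Lambda.
\]
In the last step we bounded the minimum by a convex combination with weight
$2^{k+2}\vartheta\le1$ on the second entry.

Now $\vartheta a^{7/4}\log(1/a)=O(a^{37/16}\log(1/a))$, which is $o(a^{17/8})$
as $a\to0$. Comparing with Eq.~(\ref{eq:shell}), we find that the shell lies at
least $(Aa^{17/8}/2+\vartheta\Lambda)N$ above $E$. This is condition (ii) of
Lemma~\ref{lem:barrier} with $b=\vartheta$. Condition (i) follows from the
endpoints of the path. The high-probability events that we used involve only
$W$, so the conclusion holds for all paths simultaneously.
\end{proof}

\subsection{Removing the signs}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $b_0=\sqrt{2\alpha/\pi}$. Define $\mathcal E_{ij}=\sqrt N|G_{ij}|-b_0$ for
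$i\ne j$, and $\mathcal E_{ii}=0$. By the central limit theorem,
$\sqrt N(G_{12},G_{23},G_{34},G_{41})$ converges to four independent centered
normal variables of variance $\alpha$, and all its moments are bounded. Thus
$\E[\mathcal E_{12}\mathcal E_{23}\mathcal E_{34}\mathcal E_{41}]\to0$. Terms
with repeated indices contribute $O(N^3)$ to $\E\tr\mathcal E^4$, so
$\E\tr\mathcal E^4=o(N^4)$. Hence w.h.p.\ $\|\mathcal E\|=o(N)$.

Put $\kappa=b_0\gamma^2\sqrt N$. We have
$\|\sum\mathcal E_{ij}X_iX_j\|\le N\|\mathcal E\|$, and the field term in
Eq.~(\ref{eq:designed}) has norm $O(\sqrt\kappa\,N^{3/4})$. Therefore, in
operator norm and uniformly in $\gamma$,
\begin{equation}
H^\#=H_P-\frac\kappa{2N}\Big(\sum_iX_i\Big)^2+o\big((1+\kappa)N\big).
\label{eq:effective}
\end{equation}

Apply Lemma~\ref{lem:para} with small $\beta$, and let $x=1-\rho$ and
$\kappa_0=2\varepsilon/x^2$. Since $\kappa_0=\alpha[1-\beta/2+O(\beta^2)]$, we
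can fix $\beta$ so that $x>0$ and $\kappa_0<\alpha$. This state and the planted
state give
\begin{equation}
E/N\le\min\{0,\ x^2(\kappa_0-\kappa)/2\}+o(1+\kappa).
\label{eq:up}
\end{equation}

Choose $\eta$ small, then $\delta_2<x^2/4$ small enough for
Lemma~\ref{lem:well}, and then $\delta_1<\delta_2$ close to $\delta_2$, so that
\[
\kappa_1:=\alpha(1-\eta)(1-\delta_2)\delta_1/\delta_2>\kappa_0.
\]
On the shell, $H_P\ge2\delta_2\kappa_1N$. The block of $\sum_iX_i$ between
distances $r$ and $r+1$ from $t$ has norm $\sqrt{(r+1)(N-r)}$. Hence
$\av{(\sum_iX_i)^2}\le4(\delta_2N+1)N$ on the shell, and there
\begin{equation}
\av{H^\#}/N\ge2\delta_2(\kappa_1-\kappa)-o(1+\kappa).
\label{eq:low}
\end{equation}
Because $\kappa_1>\kappa_0$ and $2\delta_2<x^2/2$, the bound (\ref{eq:low})
exceeds the bound (\ref{eq:up}) by $c(1+\kappa)$ for all $\kappa\ge0$. The
driver has norm $O((1+\kappa)N)$, so condition (ii) of Lemma~\ref{lem:barrier}
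holds.

At $\gamma=\gamma_0$ we have $\kappa\to\infty$. Comparison with
$\ket+^{\otimes N}$ in Eq.~(\ref{eq:effective}) shows that the ground state has
$\av{(\sum_iX_i)^2}=[1-o(1)]N^2$. The total-spin bound
$(\sum_iX_i)^2+(\sum_it_iZ_i)^2\preceq N(N+2)$ then gives probability $o(1)$ to
$\{r\le\delta_2N\}$. Since $H^\#(0)=H_P$, condition (i) holds as well. The
driver has polynomial norm, so Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have given a pairwise nonstoquastic annealing path whose ground state
reaches the planted configuration continuously. Its gap is controlled by
algebraic certificates of uniqueness. On the WPE the gap stays inverse
polynomial until about $\sqrt{2N}$ equations are missing. On the two-weight
ensemble it is exponentially larger than the gap of any balanced local
stoquastic driver with polynomial norm. In this sense, Wishart planting does
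produce the limited exponential enhancement that Ref.~\cite{hamze} anticipated.

Theorem~\ref{thm:stoq} concerns adiabatic gaps, and it cannot be extended to a
lower bound on the running time of arbitrary pulsed schedules. A global
rotation about the $x$ axis turns $H_P$ into the $YY$ term of
Eq.~(\ref{eq:path}). A product formula therefore simulates our anneal, with
polynomial overhead, using only pulses of $H_P$ and of transverse fields. This
also gives a way to try the path on hardware that has no $YY$ couplers. The
theorem does not cover diagonal catalysts or strongly unbalanced drivers.

Two questions seem especially worth pursuing. The first is whether the plain
transverse field has an exponentially small gap on the equal-weight WPE at
$M=N$. The second concerns precision. Our gap bounds survive flip-symmetric
perturbations of norm below $\Delta_*/4$. This does not settle whether the
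fields $G_{ii}$ can be replaced by their average, or whether the enhancement
persists when the planted state satisfies the equations only approximately.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tensor}}
\label{app:tensor}

Orthogonality of Hermite polynomials gives
\begin{equation}
\E\|R(\xi)f\|^2=2\|f_2\|^2+\|f_1\|^2+\|f_0\|^2\ge\|f\|^2.
\label{eq:iso}
\end{equation}

\emph{Case (i).} This is a quantitative form of classical
linearization~\cite{vanderveen}. The space of triples has dimension
$r=K(K+1)/2\le N$. Consider the square matrix with rows
$R(\xi_1),\dots,R(\xi_r)$. For each $i$, choose a unit $f$, independent of
$\xi_i$, that is annihilated by the other rows. The distance from row $i$ to
their span is at least $|R(\xi_i)f|$.

The Carbery--Wright inequality~\cite{carbery} states that a quadratic
polynomial $q$ of Gaussian variables with $\E q^2\ge1$ satisfies
$\Pr(|q|\le\epsilon)\le C\sqrt\epsilon$. With probability $1-O(1/N)$, all $r$
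distances are therefore at least $N^{-4}$. The columns of the inverse matrix
have norms equal to the reciprocals of these distances. Hence the smallest
singular value is at least $N^{-9/2}$.

\emph{Case (ii).} We lift to higher degree and use matrix concentration, as in
the Kikuchi method~\cite{kikuchi}. Let $\mathcal S=R(\xi)^TR(\xi)$ and
$\lambda=1+n/d$. We claim that
\begin{equation}
\E\,\mathcal S^2\preceq C\lambda^2I.
\label{eq:second}
\end{equation}
Write $h=R(\xi)f$, and let $\Sym$ be the orthogonal projection onto symmetric
tensors. Then
\[
\mathcal Sf=\big(\Sym[(\xi\xi^T-I)\otimes h],\ \Sym[\xi\otimes h],\ h\big).
\]
We use two identities. First, sorting permutations by the number $q$ of copies
of $\xi$ that they move into the slots of $h$ gives
\begin{equation}
\|\Sym[\xi^{\otimes p}\otimes h]\|^2=\binom{d-2+p}{p}^{-1}
\sum_{q=0}^p\binom pq\binom{d-2}q|\xi|^{2(p-q)}\|\xi^{\otimes q}\cdot h\|^2.
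\label{eq:sym}
\end{equation}
Second, let $\tr$ denote contraction with $I$, and identify symmetric tensors of
order $j$ with homogeneous polynomials in $y\in\R^n$. Then
$\tr^T\tr=|y|^2\nabla^2/[j(j-1)]$. On $|y|^{j-l}$ times a harmonic polynomial
of degree $l$, the operator $|y|^2\nabla^2$ has eigenvalue
$j(j+n-2)-l(l+n-2)$. Thus $\|\tr\|^2\le(j+n-2)/(j-1)$. This is at most
$C\lambda$ for $j\ge d-2$, since $d$ is large. In particular,
$\|\Sym[I\otimes h]\|^2\le C\lambda\|h\|^2$.

For $q\le2$, expand $\xi^{\otimes q}\cdot h$ in Hermite tensors of $\xi$. There
are boundedly many terms. Each contracts a Hermite tensor of order at most four
with one of the $f_i$, after at most $q$ traces. Therefore
$\E\|\xi^{\otimes q}\cdot h\|^2\le C\lambda^q\|f\|^2$. By the Cauchy--Schwarz
inequality and Gaussian hypercontractivity, inserting $|\xi|^{2(p-q)}$ in this
expectation costs a factor of at most $Cn^{p-q}$. The corresponding coefficient
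in Eq.~(\ref{eq:sym}) is $O(d^{\,q-p})$. For $p\le2$ the expectation of
Eq.~(\ref{eq:sym}) is thus at most $C\lambda^p\|f\|^2$. This proves
Eq.~(\ref{eq:second}).

Let $\theta$ be the reciprocal of the bound $C\lambda^2$ in
Eq.~(\ref{eq:second}). Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
Eqs.~(\ref{eq:iso}) and (\ref{eq:second}) give
$\|\E e^{-\theta\mathcal S}\|\le e^{-\theta/2}$. The space of triples has
dimension at most $3N^d$. The Ahlswede--Winter bound~\cite{ahlswede}, which
follows by iterating the Golden--Thompson inequality, gives
\[
\E\tr e^{-\theta\sum_i\mathcal S_i}\le3N^d\,\|\E e^{-\theta\mathcal S}\|^N.
\]
So $\sum_i\mathcal S_i\succeq(N/4)I$ except with probability
$3N^de^{-\theta N/4}$. Finally,
\[
\theta^{-1}d\log N\le C(d+K^2/d)\log N\le o(N)+CN/C_1.
\]
For large $C_1$ the right side is below $N/8$, and the failure probability
tends to zero. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}(d)}
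\label{app:upper}

We construct a second state of nearly zero energy by truncating a Hermite
expansion, in the spirit of pseudocalibration~\cite{barak,ghosh}. The law of
the spectrum does not depend on $t$. We may therefore draw $t$ uniformly,
independently of an $N\times n$ Gaussian matrix $\Xi$ with $n=K-1$, and take
$\ker W^T$ to be spanned by $t$ and the columns of $\Xi$. Choose $\gamma$ so
that
\[
\zeta^2:=\frac{1-\gamma}{1+\gamma}=\frac{\log N}N.
\]
Then $\gamma\le\gamma_0$, and $z=\sigma/m$ exchanges $\ket+$ and $\zeta\ket-$.

Let $h_j$ be the orthonormal Hermite polynomials. Set $c_j=h_j(1)\ket+$ for
even $j$, and $c_j=h_j(1)\zeta\ket-$ for odd $j$. The Hermite recurrence gives
$zc_j=\sqrt{j+1}\,c_{j+1}+\sqrt j\,c_{j-1}$. Define state-valued polynomials on
$\R^N$ by
\[
\mathcal F_j(y)=\sum_{j_1+\dots+j_N=j}\ \bigotimes_ih_{j_i}(y_i)\,c_{j_i}.
\]
With $\partial_i^*=y_i-\partial_i$, the recurrence reads
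$z_i\mathcal F_j=\partial_i\mathcal F_{j+1}+\partial_i^*\mathcal F_{j-1}$. For
$\mathcal F=\sum_{j\le\ell}\mathcal F_j$ we obtain
\begin{equation}
(z_i-y_i)\mathcal F=\partial_i\mathcal F_{\ell+1}-\partial_i^*\mathcal F_\ell.
\label{eq:boundary}
\end{equation}
Let $\ell$ be the largest even integer below $c_1n^2/N$, with $c_1$ a small
constant. Put $\psi=\E_\theta\mathcal F(\Xi\theta)$, where $\theta$ is uniform
on the unit sphere of $\R^n$. Odd degrees average to zero, so $\psi$ is even.
It does not depend on $t$.

If $\mathcal G$ has pure Hermite degree $j$, then
\begin{equation}
\E_\Xi\|\E_\theta\mathcal G(\Xi\theta)\|^2
=\E(\theta\cdot\theta')^j\,\|\mathcal G\|_2^2\le(j/n)^{j/2}\|\mathcal G\|_2^2,
\label{eq:radon}
\end{equation}
where $\theta'$ is an independent copy of $\theta$ and $\|\cdot\|_2$ is the
Gaussian $L^2$ norm. The numbers $h_j(1)$ are bounded, by Cram\'er's
inequality, and $h_2(1)=0$. For $0<x\le1/2$ it follows that
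\[
\|\mathcal F_j\|_2^2\le x^{-j}\Big(\sum_l\|c_l\|^2x^l\Big)^N
\le x^{-j}\exp[CN(\zeta^2x+x^4)].
\]
Taking $x=(j/16N)^{1/4}$ gives $\|\mathcal F_j\|_2^2\le N^C(CN/j)^{j/4}$ for
$1\le j\le N$.

Since $W^T\Xi=0$, Eq.~(\ref{eq:boundary}) gives
$O_\mu\psi=m\sum_iw_i^\mu\,\E_\theta\partial_i\mathcal F_{\ell+1}(\Xi\theta)$.
Also
$\sum_i\|\partial_i\mathcal F_{\ell+1}\|_2^2=(\ell+1)\|\mathcal F_{\ell+1}\|_2^2$.
Equations~(\ref{eq:rmt}) and (\ref{eq:radon}) and Markov's inequality yield,
w.h.p.,
\[
\bra\psi H\ket\psi\le N^C(C\ell N/n^2)^{\ell/4}\le N^Ce^{-cK^2/N}.
\]

The component of $\mathcal F_j$ along $\ket+^{\otimes N}$ vanishes for
$j=1,2,3$. It involves only even local degrees, so it obeys the bound above
without the factor $N^C$. The corresponding component of $\psi$ therefore has
mean $1$ and variance at most $\sum_{j=4}^\ell(CjN/n^2)^{j/4}$. Each term is at
most $2^{-j}$ and tends to zero, so w.h.p.\ $\|\psi\|\ge1/2$.

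Finally, $\E_t\ket{\Phi_t}\bra{\Phi_t}$ has norm $(1+\zeta^2)^{-N}\le2/N$.
Since $\psi$ is even and independent of $t$, w.h.p.\
$|\langle\Psi|\psi\rangle|^2\le2|\langle\Phi_t|\psi\rangle|^2\le\|\psi\|^2/2$.
Hence $\Delta(\gamma)\le8\bra\psi H\ket\psi$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:para}}
\label{app:para}

Let $G^0=W_0W_0^T/N$ and $H_0(s)=s^TG^0s/2$, with $W_0$ as in
Eq.~(\ref{eq:wpe}). Our state has amplitudes proportional to
$e^{-\beta H_0(s)/2}$. Put
\[
\mathcal Z=2^{-N}\sum_se^{-\beta H_0(s)},\qquad \Omega=-\log\mathcal Z.
\]
The difference $\Omega-\beta\av{H_0}$ is a relative entropy, so
$\beta\av{H_0}\le\Omega$.

We have $\E\mathcal Z=(1+\beta)^{-M/2}$. Let $q$ be the overlap of two uniform
configurations, and let $y=\beta/(1+\beta)$. By convexity,
$-\log(1-y^2q^2)\le q^2\log(1+\beta)$. Therefore
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}=\E(1-y^2q^2)^{-M/2}
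\le\E\,e^{Mq^2\log(1+\beta)/2}
\le\Big[1-\frac MN\log(1+\beta)\Big]^{-1/2}.
\]
The last step uses that $\sqrt Nq$ is sub-Gaussian with unit variance proxy. By
the Paley--Zygmund inequality, $\Omega\le(M/2)\log(1+\beta)+\log2$ with
probability bounded away from zero. Moreover,
\[
\|\nabla_{W_0}\Omega\|\le\beta\sqrt{2\av{H_0}}\le\sqrt{2\beta\Omega},
\]
so $\sqrt\Omega$ is $\sqrt{\beta/2}$-Lipschitz. Gaussian concentration gives
$\Omega\le(M/2)\log(1+\beta)+o(N)$ w.h.p., and hence
$\av{H_0}\le[\varepsilon+o(1)]N$.

The law of $W_0$ is invariant under sign changes of its rows, so
$\E\av{(t\cdot s)^2}=N$. Thus w.h.p.\ $\av{(t\cdot s)^2}=o(N^2)$. Also
$\|W_0^Tt\|^2=O(N^2)$ w.h.p. By Eq.~(\ref{eq:wpe}), it follows that
$\av{H_P}\le\av{H_0}+o(N)$.

Let $b_i=\sum_{j\ne i}G^0_{ij}s_j$ be the local field at spin $i$. Conditioning
on the other spins gives
$\av{X_i}=\av{1/\cosh\beta b_i}\ge1-\beta^2\av{b_i^2}/2$. W.h.p.\
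$\|G^0\|\le2(1+\alpha)+o(1)$ and $\sum_i(G^0_{ii})^2=[\alpha^2+o(1)]N$, so
\[
\sum_i\av{b_i^2}\le2\av{\|G^0s\|^2}+2\sum_i(G^0_{ii})^2
\le\big[8(1+\alpha)\varepsilon+2\alpha^2+o(1)\big]N.
\]
This gives the stated bound on $\sum_i\av{1-X_i}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kadowaki} T. Kadowaki and H. Nishimori, Phys. Rev. E \textbf{58}, 5355 (1998).
\bibitem{farhi01} E. Farhi \emph{et al.}, Science \textbf{292}, 472 (2001).
\bibitem{jorg} T. J\"org, F. Krzakala, G. Semerjian, and F. Zamponi, Phys. Rev. Lett. \textbf{104}, 207206 (2010).
\bibitem{bravyi} S. Bravyi, D. P. DiVincenzo, R. Oliveira, and B. M. Terhal, Quantum Inf. Comput. \textbf{8}, 361 (2008).
\bibitem{farhi02} E. Farhi, J. Goldstone, and S. Gutmann, arXiv:quant-ph/0208135.
\bibitem{seki12} Y. Seki and H. Nishimori, Phys. Rev. E \textbf{85}, 051112 (2012).
\bibitem{takada} H. Nishimori and K. Takada, Front. ICT \textbf{4}, 2 (2017).
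\bibitem{albash} T. Albash, Phys. Rev. A \textbf{99}, 042334 (2019).
\bibitem{choi} V. Choi, arXiv:2601.17686.
\bibitem{feinstein} N. Feinstein \emph{et al.}, arXiv:2611.04840.
\bibitem{seki15} Y. Seki and H. Nishimori, J. Phys. A \textbf{48}, 335301 (2015).
\bibitem{hormozi} L. Hormozi, E. W. Brown, G. Carleo, and M. Troyer, Phys. Rev. B \textbf{95}, 184416 (2017).
\bibitem{crosson} E. Crosson, T. Albash, I. Hen, and A. P. Young, Quantum \textbf{4}, 334 (2020).
\bibitem{hamze} F. Hamze, J. Raymond, C. A. Pattison, K. Biswas, and H. G. Katzgraber, Phys. Rev. E \textbf{101}, 052102 (2020); arXiv:1906.00275.
\bibitem{kurmann} J. Kurmann, H. Thomas, and G. M\"uller, Physica A \textbf{112}, 235 (1982).
\bibitem{unanyan} R. G. Unanyan and M. Fleischhauer, Phys. Rev. Lett. \textbf{90}, 133601 (2003).
\bibitem{wouters} J. Wouters, H. Katsura, and D. Schuricht, SciPost Phys. Core \textbf{4}, 027 (2021).
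\bibitem{benjamin} S. C. Benjamin, L. Zhao, and J. F. Fitzsimons, arXiv:1711.02687.
\bibitem{schreiber} F. J. Schreiber, M. J. Kramer, A. Nietner, and J. Eisert, \emph{A measurement-driven quantum algorithm for SAT}, preprint (2025).
\bibitem{chengao} Y.-A. Chen and X.-S. Gao, J. Syst. Sci. Complex. \textbf{35}, 373 (2022).
\bibitem{ding} J. Ding, V. Gheorghiu, A. Gily\'en, S. Hallgren, and J. Li, Quantum \textbf{7}, 1069 (2023).
\bibitem{davidson} K. R. Davidson and S. J. Szarek, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001), p.~317.
\bibitem{edelman} A. Edelman, SIAM J. Matrix Anal. Appl. \textbf{9}, 543 (1988).
\bibitem{jansen} S. Jansen, M.-B. Ruskai, and R. Seiler, J. Math. Phys. \textbf{48}, 102111 (2007).
\bibitem{maowein} C. Mao and A. S. Wein, arXiv:2105.15081.
\bibitem{zadik} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, \emph{Lattice-based methods surpass sum-of-squares in clustering}, Proc. COLT (2022).
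\bibitem{knabe} S. Knabe, J. Stat. Phys. \textbf{52}, 627 (1988).
\bibitem{caputo} P. Caputo, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{4}, 205 (2008).
\bibitem{vanderveen} A.-J. van der Veen and A. Paulraj, IEEE Trans. Signal Process. \textbf{44}, 1136 (1996).
\bibitem{carbery} A. Carbery and J. Wright, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{kikuchi} A. S. Wein, A. El Alaoui, and C. Moore, \emph{The Kikuchi hierarchy and tensor PCA}, Proc. FOCS (2019).
\bibitem{ahlswede} R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory \textbf{48}, 569 (2002).
\bibitem{barak} B. Barak \emph{et al.}, SIAM J. Comput. \textbf{48}, 687 (2019).
\bibitem{ghosh} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran, arXiv:2009.01874.
\end{thebibliography}

\end{document}
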